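# State and Parameter Estimation from Jacobian Bounds: An Exact Test without Canonical Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning from output measurements relies on an observer whose error can be made small, quickly, while the parameters are still unknown. This paper determines when element-wise Jacobian bounds guarantee such an observer. The output matrix is arbitrary, the regressor takes values in a known subspace, and each Jacobian entry is either fixed or confined to a compact part of a given open interval. The answer is a subspace recursion of at most $n$ steps. If it ends at a nonzero subspace, some plant with these bounds defeats every estimator. If it ends at zero, a finite network of Luenberger observers with constant gains achieves the classical global high-gain estimate, with no triangular form. In that case, along bounded trajectories, one interval of excitation drives the state and parameter errors exponentially to zero by replay of noise-free recorded data. The networks can be large, and no fixed number of observers suffices. A seven-state example passes the test although its bounds admit no single constant-gain Luenberger observer and no quadratic Lyapunov design.

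## I. Introduction

An adaptive observer must estimate the state with the wrong parameters and the parameters with the wrong state. One way out of this circle is to make the state estimate insensitive to the parameter error, and then to learn the parameters from stored state estimates.

Ogri, Bell, and Kamalapurkar [1] proposed to do this without a canonical form. They assume element-wise bounds on the Jacobian, obtain observer gains from a linear matrix inequality (LMI), and add a concurrent learning law. Their conclusion is ultimate boundedness. To make the parameter bound small, they take the decay rate in the LMI as large as needed. This raises the question studied here: which Jacobian bounds allow the state error to be made arbitrarily small in an arbitrarily short time?

LMI designs [2]–[4] give sufficient conditions at a given rate. High-gain designs reach every rate, and for one output their triangular form is tied to uniform observability [5], [6]. For several outputs they impose block-triangular forms and further conditions [7], [8], and uniform observability need not supply the required structure [9]. For the dual feedback problem, Wei [10] characterized quadratic stabilizability of single-input systems with independent uncertain entries.

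For the parameters, one interval of excitation suffices when the state is measured [11]. Output feedback versions use special forms [12], [13]. The recent extension [14] of [1] retains an error caused by the stored state estimates, and concludes exponential convergence when the stored residual vanishes. The general method of [15] defines its estimate as a global minimizer of a nonlinear least-squares problem. Iterative observers of Gauss–Newton type can stop at local minima [16].

This paper makes three contributions.

1. It gives a necessary and sufficient test for element-wise bounds with open intervals and any output matrix (Theorem 1). Necessity holds against all estimators. Sufficiency uses only copies of the model, constant output injection, and constant linear coupling. To the author's knowledge, no such characterization was available for several outputs.
2. It gives a necessary and sufficient condition for a noise-free record, together with Jacobian and regressor bounds, to determine the state and parameters. Under that condition a constant-gain update law converges globally and exponentially (Theorem 2). When the test of Theorem 1 holds and the trajectory is bounded, one exciting interval is enough (Theorem 3).
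3. It shows that several copies are necessary, so that better multiplier matrices cannot recover these results (Proposition 2).

Several ingredients come from earlier work. Coupled Luenberger observers were used in [17] to improve noise rejection for linear plants. Polyhedral Lyapunov functions [18] were used in [19] to build higher-order observers that measure the varying system matrix. Here that matrix is unknown and differs from copy to copy. The coupling that handles this adapts the Lax–Friedrichs scheme for Hamilton–Jacobi equations [20].

Section II formulates the problem and the test. Sections III and IV construct the state and parameter estimators. Section V proves the main results, Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Consider the system
$$\dot x=F(x,u,\theta):=Y(x,u)\theta+f(x,u),\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^q$. The input is measurable with values in a compact set $\mathcal U$. The parameter $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^p$. The functions $Y$ and $f$ are known and continuous. The plant of [1] is the case $Y=Y(x)$, $f=f_0(x)+g(x)u$.

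Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\pi$ is the projection onto $\Theta$. The letter $c$ denotes positive constants that may change from line to line. A *box* is a set $\mathcal A=\{A:A^-\le A\le A^+\}$ of $n\times n$ matrices with finite element-wise bounds.

**Assumption 1.** For a known box $\mathcal A$ and a known subspace $\mathcal D$, the columns of $Y$ lie in $\mathcal D$, and
$$F(x,u,\theta)-F(\xi,u,\theta)\in\mathcal A(x-\xi)\tag{2}$$
for all $x,\xi\in\mathbb R^n$, $u\in\mathcal U$, and $\theta\in\Theta$.

A plant that satisfies Assumption 1, with any $p$, $\Theta$, and $\mathcal U$, is called *admissible*. By the mean value theorem, (2) holds if $\partial F/\partial x\in\mathcal A$.

**Remark 1.** Suppose (2) is known only on a compact convex set $\mathcal C$ containing the trajectory. The estimators can then use the McShane extension [21]
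$$F_i^{\rm ext}(\xi,u,\theta)=\min_{x\in\mathcal C}\Big\{F_i(x,u,\theta)+\max_{A\in\mathcal A}\big(A(\xi-x)\big)_i\Big\}.$$
It equals $F$ on $\mathcal C$ and satisfies (2) everywhere. Where $Y$ or $f$ is evaluated separately at an estimate, that estimate is first projected onto $\mathcal C$.

**Definition 1.** A *pattern* $\mathbb A$ is a set of $n\times n$ matrices in which each entry, independently, either equals a given number or ranges over a given nonempty open interval. The intervals may be unbounded.

For a pattern, define
$$S_1=\ker C,\qquad S_{k+1}=\operatorname{span}\{z\in S_k:\ Az\in S_k+\mathcal D\text{ for some }A\in\mathbb A\}.\tag{3}$$
These subspaces decrease and are constant from $S_*:=S_{n+1}$ on. The test is $S_*=\{0\}$.

**Remark 2.** For a single matrix, (3) is the classical test for strong observability [22, Ch. 7]. As in that case, $S_*=\{0\}$ requires $\dim\mathcal D\le\operatorname{rank}C$, but does not limit $p$.

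Once the signs of the entries of $z$ are fixed, $\mathbb Az$ is a product of points and open intervals whose finite endpoints are linear in $z$. Each step of (3) therefore involves at most $3^n$ systems of linear equations and inequalities. A polynomial-time version is not to be expected, since nonsingularity of interval matrices is a special case [23].

## III. State Estimator

The state estimator is a *network* of $N$ Luenberger observers,
$$\dot{\hat x}_j=F(\hat x_j,u,\hat\theta)+L_j(y-C\hat x_j)+\sum_{k=1}^NK_{jk}(\hat x_k-\hat x_j),\qquad \hat x=\sum_{j=1}^N\Gamma_j\hat x_j.\tag{4}$$
All matrices are constant, $\sum_j\Gamma_j=\mathbb I_n$, and $\hat\theta(t)\in\Theta$ is measurable. Write $\tilde x=x-\hat x$, $\tilde\theta=\theta-\hat\theta$, and $e_j=x-\hat x_j$. By (2),
$$\dot e_j=M_j(t)e_j+\sum_kK_{jk}(e_k-e_j)+d(t),\tag{5}$$
where $M_j(t)\in\mathcal A-L_jC$ and $d=Y(x,u)\tilde\theta\in\mathcal D$.

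For a norm $V$ with dual norm $V_*$, call $(z,\ell)$ a *normal pair* if $V(z)=V_*(\ell)=\ell^{\mathsf T}z=1$. The normal pairs form a compact set. The first lemma shows that, with suitable coupling, each copy has to contract at only one normal pair.

**Lemma 1.** Let $V$ be a strictly convex norm on $\mathbb R^n$ and let $R,\delta>0$. There exist $N$, normal pairs $(z_j,\ell_j)$, matrices $K_{jk}$ and $\Gamma_j$ with $\sum_j\Gamma_j=\mathbb I_n$, and a norm $W$ on $(\mathbb R^n)^N$ such that
$$W(x,\dots,x)\le V(x),\qquad V\Big(\sum_j\Gamma_je_j\Big)\le nW(e_1,\dots,e_N).\tag{6}$$
Moreover, every solution of (5) with arbitrary matrices $\|M_j(t)\|\le R$ satisfies, almost everywhere,
$$\dot W\le\max_j\big\{(\ell_j^{\mathsf T}M_jz_j+\delta)W+|\ell_j^{\mathsf T}d|\big\}.\tag{7}$$

*Proof.* It suffices to prove (7) with $2\delta$ in place of $\delta$.

*Step 1: the directions.* Since $V$ is strictly convex, $V_*$ is continuously differentiable away from the origin. Each $\ell$ on the dual unit sphere belongs to exactly one normal pair, with $z=\nabla V_*(\ell)$. Put $\Pi=\mathbb I_n-z\ell^{\mathsf T}$, so that $\Pi^2=\Pi$, $\Pi z=0$, and $\ell^{\mathsf T}\Pi=0$. Choose $R',b>0$ with $R'\ge R|\ell|$ and $b\ge R'\|\Pi\|$ for all normal pairs.

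The rows $\tau_1^{\mathsf T},\dots,\tau_n^{\mathsf T}$ of $\Pi$ are orthogonal to $z$. Hence $V_*(\ell\pm h\tau_i)=1+o(h)$ uniformly in $\ell$. Fix $h>0$ so that these numbers are at most $1+h\delta/(2nb)$.

Choose $\ell_1,\dots,\ell_N$ so densely on the dual unit sphere that every vector of dual norm at most $1+h\delta/(2nb)$ equals $\sum_k\beta_k\ell_k$ for some $\beta$ with
$$\|\beta\|_1\le1+h\delta/(nb).$$
By Auerbach's lemma, the first $n$ pairs can be chosen with $\sum_{j\le n}z_j\ell_j^{\mathsf T}=\mathbb I_n$. Set $\Gamma_j=z_j\ell_j^{\mathsf T}$ for $j\le n$, and $\Gamma_j=0$ otherwise.

*Step 2: a maximum principle.* Let $\Lambda$ have rows $\ell_j^{\mathsf T}$. Let $\beta_{ji}^\pm$ be coefficient vectors, as above, for $\ell_j\pm h\tau_{ji}$. For $s\in\mathbb R^N$, put $s_{ji}^\pm=(\beta_{ji}^\pm)^{\mathsf T}s$ and define the linear maps
$$G_js=z_js_j+\Pi_j\Big[\frac{s_{ji}^+-s_{ji}^-}{2h}\Big]_{i=1}^n,\qquad m_j(s)=\frac b{2h}\sum_{i=1}^n(s_{ji}^++s_{ji}^--2s_j).$$
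If $s=\Lambda x$, then $s_{ji}^\pm=\ell_j^{\mathsf T}x\pm h(\Pi_jx)_i$. This and $\ell_j^{\mathsf T}\Pi_j=0$ give, for all $x$ and $s$,
$$G_j\Lambda x=x,\qquad m_j(\Lambda x)=0,\qquad \ell_j^{\mathsf T}G_js=s_j.\tag{8}$$
If $s_j=\|s\|_\infty$, then
$$R'|G_js-z_js_j|+m_j(s)\le\frac bh\sum_{i=1}^n\big(\max\{s_{ji}^+,s_{ji}^-\}-s_j\big)\le\delta s_j.\tag{9}$$

*Step 3: the coupling.* Given $(e_1,\dots,e_N)$, put $s_j=\ell_j^{\mathsf T}e_j$ and $v_j=e_j-G_js$. For $\kappa>0$, the linear expression $z_jm_j(s)-\kappa v_j$ vanishes when all $e_k$ are equal, by (8). It therefore has the form $\sum_kK_{jk}(e_k-e_j)$, which defines the coupling.

With $\varepsilon=\delta/R'$, let
$$W=\max\Big\{\|s\|_\infty,\ \max_j|v_j|/\varepsilon\Big\}.$$
This is a norm, and it satisfies (6). Since $\ell_j^{\mathsf T}v_j=0$, equation (5) gives
$$\dot s_j=\ell_j^{\mathsf T}M_j(G_js+v_j)+m_j(s)+\ell_j^{\mathsf T}d.$$
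If $s_j=W$, then (9) and $|v_j|\le\varepsilon W$ yield
$$\dot s_j\le(\ell_j^{\mathsf T}M_jz_j+2\delta)W+|\ell_j^{\mathsf T}d|.$$
The case $s_j=-W$ is symmetric.

In $\dot v_j=\dot e_j-G_j\dot s$, the term $d$ cancels because $G_j\Lambda=\mathbb I_n$. Hence $|\dot v_j+\kappa v_j|\le cW$, with $c$ independent of $\kappa$. If $|v_j|=\varepsilon W>0$, the derivative of $|v_j|/\varepsilon$ is at most $(c/\varepsilon-\kappa)W$. For large $\kappa$, this is at most $-R'|z_j|W\le\ell_j^{\mathsf T}M_jz_jW$.

Almost everywhere, $\dot W$ is the derivative of a term attaining the maximum, and $\dot W=0$ almost everywhere on $\{W=0\}$. This proves the claim. ∎

**Lemma 2.** Let $V$ be a strictly convex norm and let $\alpha,\gamma\ge0$. Suppose that
$$\ell^{\mathsf T}(Az+d)<-\alpha\tag{10}$$
for all normal pairs with $Cz=0$, all $A\in\mathcal A$, and all $d\in\mathcal D$ with $|d|\le\gamma$. Then there are a network (4) and a norm $W$ satisfying (6) such that, for every admissible plant and almost every $t$,
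$$|d(t)|\le\gamma W\quad\Longrightarrow\quad\dot W\le-\alpha W.\tag{11}$$

*Proof.* By compactness, there are $\rho,\delta>0$ such that
$$\ell^{\mathsf T}(Az+d)-\rho|Cz|^2\le-\alpha-\delta$$
for all normal pairs and all such $A$ and $d$. Let $R$ bound $\|A-\rho z(Cz)^{\mathsf T}C\|$ over $A\in\mathcal A$ and $V(z)=1$. Apply Lemma 1 and take $L_j=\rho z_j(Cz_j)^{\mathsf T}$. Then $\ell_j^{\mathsf T}L_jCz_j=\rho|Cz_j|^2$, and (7) gives (11). ∎

The next lemma builds the required norm from the subspaces (3).

**Lemma 3.** Suppose $S_*=\{0\}$, and let $\mathcal A\subset\mathbb A$ be a box. There are $c,\nu,a_0$ such that, for every $a\ge a_0$, some strictly convex norm $V$ satisfies (10) with $\alpha=\gamma=a$, and
$$|x|\le V(x)\le ca^\nu|x|.\tag{12}$$

*Proof.* Let $r$ be the first index with $S_r=\{0\}$. If $r=1$, condition (10) is vacuous and the Euclidean norm works. Assume $r\ge2$, and let $P_k$ be the orthogonal projection onto $S_k^\perp$. No constant $c$, $c_0$, or $b_k$ below depends on $a$.

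*Step 1: a separating map.* Fix $k<r$, and let $Q$ be the orthogonal projection onto $(S_k+\mathcal D)^\perp$. For $z\in S_k$, let $\lambda(z)$ be the point of least norm in the compact convex set $Q\mathcal Az$. The map $\lambda$ is odd and positively homogeneous, and
$$\lambda(z)\perp S_k+\mathcal D,\qquad \lambda(z)^{\mathsf T}Az\ge|\lambda(z)|^2\quad(A\in\mathcal A).\tag{13}$$
By (3), $\lambda(z)=0$ implies $z\in S_{k+1}$.

On each orthant, $\mathcal Az$ is a product of intervals with endpoints linear in $z$. A point $v$ of this product minimizes $|Qv|$ exactly when, for each $i$, one of the following holds:

- $(Qv)_i=0$;
- $v_i$ is the lower endpoint and $(Qv)_i\ge0$;
- $v_i$ is the upper endpoint and $(Qv)_i\le0$.

The graph of $\lambda$ is thus a finite union of polyhedral cones. Being single-valued, $\lambda$ is linear on each of finitely many closed polyhedral cones that cover $S_k$. In particular, it is Lipschitz.

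For a polyhedral cone $Z$ and a linear map $B$, Hoffman's bound [24] gives $\operatorname{dist}(z,Z\cap\ker B)\le c|Bz|$ on $Z$. Applying it on each cone gives $c_0>0$ with
$$|\lambda(z)|^2\ge c_0|P_{k+1}z|^2\qquad(z\in S_k).\tag{14}$$

*Step 2: a convex function with prescribed gradient.* Let $\varphi$ be a smooth, even, compactly supported probability density on $S_k$. For $z\in S_k$, $w\in S_k^\perp$, and $\tau\ge0$, put
$$\bar\lambda(z,\tau)=\int\lambda(z+\tau\xi)\varphi(\xi)\,d\xi,\qquad \psi(z+w)=w^{\mathsf T}\bar\lambda(z,|w|).$$
The function $\psi$ is even and homogeneous of degree two.

For $\tau>0$, the first derivatives of $\bar\lambda$ are convolutions of the bounded derivative of $\lambda$ with smooth kernels of width $\tau$. They are therefore bounded, and the second derivatives are $O(1/\tau)$. Hence the Hessian of $\psi$ is bounded off $S_k$. Also $\nabla\psi(z+w)=\lambda(z)+O(|w|)$, including at $w=0$. It follows that $\nabla\psi$ is globally Lipschitz.

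For a large constant $b_k$, the function $\Phi_k(x)=b_k|x|^2-\psi(x)$ is then convex and nonnegative. Its gradient is Lipschitz, and
$$\nabla\Phi_k(z)=2b_kz-\lambda(z)\qquad(z\in S_k).\tag{15}$$

*Step 3: the norm.* For $a\ge1$, define
$$g_{r-1}=a^2,\qquad g_{k-1}=a^2g_k^4,\qquad T_k=\mathbb I_n+(g_k-1)P_k,$$
$$\Omega(x)=|x|^2+\sum_{k=1}^{r-1}\Phi_k(T_kx),\qquad V=\sqrt\Omega.$$
The function $\Omega$ is strongly convex, even, and homogeneous of degree two, so $V$ is a strictly convex norm. Since $g_1$ is a fixed power of $a$, (12) holds. The normal pairs are $(x,\nabla\Omega(x)/2)$ with $\Omega(x)=1$.

Take such an $x$ with $Cx=0$, and put $\sigma_k=|P_kx|$. Then $\sigma_1=0$ and $\sigma_k\le\sigma_r=|x|\le1$. Let $v=Ax+d$ with $A\in\mathcal A$, $d\in\mathcal D$, and $|d|\le a$, so that $|v|\le ca$.

For each $k<r$, write $x=z+w$ with $w=P_kx$. By (13) and (14),
$$\lambda(z)^{\mathsf T}v\ge c_0(\sigma_{k+1}^2-\sigma_k^2)-c\sigma_k.$$
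We also have $|\nabla\Phi_k(T_kx)-\nabla\Phi_k(z)|\le cg_k\sigma_k$ and $T_k\lambda(z)=g_k\lambda(z)$. Together with (15), these give
$$\nabla\Phi_k(T_kx)^{\mathsf T}T_kv\le ca+cag_k^2\sigma_k-c_0g_k\sigma_{k+1}^2.$$
The middle term is zero for $k=1$. For $k\ge2$, it equals
$$c\sqrt{g_{k-1}}\,\sigma_k\le\frac{c_0}2g_{k-1}\sigma_k^2+\frac{c^2}{2c_0}.$$
With $\Sigma=\sum_{k=1}^{r-1}g_k\sigma_{k+1}^2$, summation gives
$$\nabla\Omega(x)^{\mathsf T}v\le ca-\frac{c_0}2\Sigma.$$
On the other hand,
$$1=\Omega(x)\le c\Big(\sigma_r^2+\sum_{k=2}^{r-1}g_k^2\sigma_k^2\Big)\le\frac{c\,\Sigma}{a^2}.$$
Thus $\Sigma\ge a^2/c$, and $\nabla\Omega(x)^{\mathsf T}v<-2a$ for all large $a$. ∎

## IV. Parameter Estimator Design

A frozen history stack keeps the errors of the state estimates stored in it. The estimator in this section treats the stored states as unknowns and corrects them together with the parameters. It does not require $S_*=\{0\}$.

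Suppose $u$ and $y$ have been recorded on an interval $I=[T_0,T_1]$ of length $T>0$. Suppose also that a number $\eta\ge0$ and a bounded measurable matrix $\hat Y(t)$ with columns in $\mathcal D$ are known, such that
$$\|Y(x(t),u(t))-\hat Y(t)\|\le\eta\qquad(t\in I).\tag{16}$$
If $Y$ depends only on measured signals, one can take $\eta=0$. Otherwise, Theorem 3 obtains (16) from the state estimator. Let $\mathcal E$ be the compact convex set of $n\times p$ matrices with columns in $\mathcal D$ and norm at most $\eta$.

**Definition 2.** The pair $(\hat Y,\eta)$ is *informative* if, for all measurable $A(t)\in\mathcal A$ and $E(t)\in\mathcal E$, the only solution of
$$\dot e=A(t)e+(\hat Y(t)+E(t))\vartheta,\qquad Ce=0\quad\text{on }I,\tag{17}$$
with constant $\vartheta$ is $e\equiv0$, $\vartheta=0$.

The record is fitted by multiple shooting [25]. For an integer $M$, put $h=T/M$ and $t_i=T_0+ih$. Let $\phi_i(\xi_i,\theta')$ be the value at $t_{i+1}$ of the solution of
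$$\dot\xi=F(\xi,u(t),\pi\theta')+\hat Y(t)(\theta'-\pi\theta'),\qquad \xi(t_i)=\xi_i.\tag{18}$$
For $\zeta=(\xi_0,\dots,\xi_M,\theta')$, define the computable residual
$$\mathcal R(\zeta)=\Big(\big(\phi_i(\xi_i,\theta')-\xi_{i+1}\big)_{0\le i<M},\ \big(y(t_i)-C\xi_i\big)_{0\le i\le M}\Big).$$
It is locally Lipschitz and vanishes at $\zeta^*=(x(t_0),\dots,x(t_M),\theta)$.

**Lemma 4.** Let $(\hat Y,\eta)$ be informative. For every sufficiently large $M$, there is a compact convex set $\mathcal J$ of injective matrices such that, for every admissible plant and trajectory satisfying (16),
$$\mathcal R(\zeta)\in\mathcal J(\zeta^*-\zeta)\qquad\text{for all }\zeta.$$

*Proof.* Write $\zeta^*-\zeta=(e_0,\dots,e_M,\vartheta)$. Along (18), the difference $e=x-\xi$ satisfies
$$\dot e\in\mathcal Ae+\hat Y\vartheta+(Y(x,u)-\hat Y)(\theta-\pi\theta').$$
The last term lies in $\mathcal E\vartheta$, because $|\theta-\pi\theta'|\le|\vartheta|$. Gronwall's inequality gives $|e(t)-e_i|\le ch|(e_i,\vartheta)|$ on $[t_i,t_{i+1}]$.

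Integrating, and using the convexity of $\mathcal A$ and $\mathcal E$, shows that the blocks of $\mathcal R(\zeta)$ have the form
$$e_{i+1}-e_i-h(A_ie_i+E_i\vartheta)-\int_{t_i}^{t_{i+1}}\hat Y\vartheta\,dt-B_i\begin{bmatrix}e_i\\ \vartheta\end{bmatrix}\qquad\text{and}\qquad Ce_i.\tag{19}$$
Here $A_i\in\mathcal A$, $E_i\in\mathcal E$, and $\|B_i\|\le c_1h^2$, with $c_1$ independent of $M$ and of the plant. Let $\mathcal J$ be the set of all linear maps (19) with such coefficients. It is compact and convex.

Suppose that, for infinitely many $M$, some member of $\mathcal J$ has a nonzero null vector. The recursion in (19) shows that $(e_0,\vartheta)\ne0$. Normalize $|(e_0,\vartheta)|=1$. The discrete Gronwall inequality bounds the $e_i$ uniformly, so their piecewise linear interpolants are uniformly Lipschitz.

Along a subsequence, these interpolants converge uniformly and $\vartheta$ converges. The step functions with values $A_i$ and $E_i$ can also be taken to converge weak-*. By convexity, their limits take values in $\mathcal A$ and $\mathcal E$. Summing the recursion and passing to the limit gives a solution of (17) with $|(e(T_0),\vartheta)|=1$. This contradicts informativity. ∎

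The update law is a second constant-gain network,
$$\dot\zeta_j=\bar L_j\mathcal R(\zeta_j)+\sum_{k=1}^{\bar N}\bar K_{jk}(\zeta_k-\zeta_j),\qquad t\ge T_1.\tag{20}$$
The estimate $\hat\theta$ is the projection onto $\Theta$ of the parameter block of $\zeta_1$.

## V. Stability Analysis

The main theorem answers the question raised in the introduction.

**Theorem 1.** For a pattern $\mathbb A$, an output matrix $C$, and a subspace $\mathcal D$, the following are equivalent.

(a) $S_*=\{0\}$.

(b) For every box $\mathcal A\subset\mathbb A$ and every admissible plant, two solutions with the same input and output on an interval $[0,\tau]$, $\tau>0$, coincide there, even if their parameters differ.

(c) For every box $\mathcal A\subset\mathbb A$, there are $c,\nu,a_0$ with the following property. For each $a\ge a_0$, there is a network (4), whose size and matrices depend only on $(\mathcal A,C,\mathcal D,a)$, such that
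$$|\tilde x(t)|\le ca^\nu e^{-at}|\tilde x(0)|+\frac na\sup_{0\le s\le t}\big|Y(x(s),u(s))\tilde\theta(s)\big|.\tag{21}$$
This holds for every admissible plant, input, initial state, and measurable $\hat\theta(t)\in\Theta$, when the copies start at a common point.

No estimator can separate two solutions that produce the same data. Thus (b) is necessary for any estimator to reach arbitrary accuracy in arbitrarily short time.

*Proof.* *(a) implies (c).* Lemmas 2 and 3 give (11) with $\alpha=\gamma=a$. Hence
$$W(t)\le\max\Big\{e^{-at}W(0),\ \frac1a\sup_{s\le t}|d(s)|\Big\}.$$
By (6) and (12), $|\tilde x|\le nW$ and $W(0)\le ca^\nu|\tilde x(0)|$. This proves (21).

*(c) implies (b).* Use the same initial estimate and the same constant $\hat\theta$ for both solutions. They produce the same $\hat x$ on $[0,\tau]$. For $0<t\le\tau$, their distance is at most the sum of their two bounds (21), which tends to zero as $a\to\infty$. Continuity covers $t=0$.

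*(b) implies (a).* Suppose $S_*\ne\{0\}$. By (3), it has a basis $z_1,\dots,z_m$ with $A_iz_i\in S_*+\mathcal D$ for some $A_i\in\mathbb A$. Define a linear map $B:S_*\to S_*+\mathcal D$ by $Bz_i=A_iz_i$, and put $z^\varepsilon=\sum_i\varepsilon^iz_i$.

We construct, for small $\varepsilon>0$ and $z\in S_*$ near $z^\varepsilon$, a continuous matrix function $A(z)\in\mathbb A$ with $A(z)z=Bz$. Fix a row $k$, and let $J$ be the set of columns in which that row of $\mathbb A$ is not fixed.

If every $z_i$ vanishes on $J$, use row $k$ of $A_1$. Otherwise, let $i$ be the first index such that $(z_i)_j\ne0$ for some $j\in J$. Then $(Bz_{i'}-A_iz_{i'})_k=0$ for all $i'\le i$. Therefore
$$\frac{(Bz-A_iz)_k}{(z)_j}=O(\varepsilon)\qquad\text{at }z=z^\varepsilon.$$
Take row $k$ of $A_i$ and add this quotient, evaluated at $z$, to its $j$th entry. The resulting row satisfies $(A(z)z)_k=(Bz)_k$. Because the interval for that entry is open, the row is allowed by $\mathbb A$ for small $\varepsilon$ and $z$ near $z^\varepsilon$. This constructs $A(z)$.

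Write $B=B_0-B_1$, with linear maps $B_0:S_*\to S_*$ and $B_1:S_*\to\mathcal D$. On a short interval $[0,\tau]$, the nonzero function $e(t)=\exp(B_0t)z^\varepsilon$ satisfies
$$\dot e=A(e)e+B_1e,\qquad Ce=0.$$
The matrices $A(e(t))$ lie in a box $\mathcal A\subset\mathbb A$.

Consider the plant $\dot x=U_1x+U_2\theta$ with $\Theta=[0,1]$, whose input $(U_1,U_2)$ ranges over the product of $\mathcal A$ and a large closed ball in $\mathcal D$. It is admissible. Under the input $(A(e(t)),B_1e(t))$, the solutions $x=0$ with $\theta=0$ and $x=e$ with $\theta=1$ both have zero output. This contradicts (b). ∎

The next theorem shows that Definition 2 is the exact condition for learning from a record with given bounds.

**Theorem 2.** If $(\hat Y,\eta)$ is informative, then for every $\alpha>0$ there is an update law (20), whose size and gains depend only on $(\mathcal A,C,\mathcal D,\hat Y,\eta,\alpha)$, such that
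$$\max_j|\zeta_j(t)-\zeta^*|\le ce^{-\alpha(t-T_1)}\max_j|\zeta_j(T_1)-\zeta^*|.$$
This holds for all initial values and for every admissible plant and trajectory satisfying (16).

If $(\hat Y,\eta)$ is not informative, some admissible plant has two different pairs $(x(\cdot),\theta)$ that satisfy (16) and produce the same record.

*Proof.* Take $\mathcal J$ from Lemma 4. For a Euclidean unit vector $z$, let $\lambda(z)$ be the point of least norm in $\mathcal Jz$. By convexity, compactness, and injectivity, there is $\sigma>0$ such that
$$\lambda(z)^{\mathsf T}Jz\ge|\lambda(z)|^2\ge\sigma\qquad(J\in\mathcal J,\ |z|=1).$$
Put $\rho=(\alpha+1)/\sigma$. Apply Lemma 1 on the space of $\zeta$, with the Euclidean norm, $\delta=1$, and $R=\rho\max_{\mathcal J}\|J\|^2$. Here $\ell_j=z_j$. Take its coupling matrices as $\bar K_{jk}$, and set $\bar L_j=\rho z_j\lambda(z_j)^{\mathsf T}$.

The errors $\zeta^*-\zeta_j$ satisfy (5) with $d=0$ and $M_j\in-\bar L_j\mathcal J$. Thus $\|M_j\|\le R$ and $z_j^{\mathsf T}M_jz_j\le-\alpha-1$. By (7), $\dot W\le-\alpha W$.

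For the converse, take a nonzero solution of (17). Apply the input $(A(t),\hat Y(t)+E(t))$ to the plant $\dot x=U_1x+U_2\theta$, with $\Theta$ containing $0$ and $\vartheta$. The pairs $(0,0)$ and $(e,\vartheta)$ produce the same record. ∎

Combining the two theorems gives exact convergence after finite excitation.

**Theorem 3.** Suppose $S_*=\{0\}$ and the plant is admissible for a box $\mathcal A\subset\mathbb A$. Suppose $Y$ is Lipschitz in $x$, uniformly in $u$, and $x(t)$ stays in a known compact set. Assume that, for some $T_0>0$ and $\mu>0$,
$$\frac1T\int_IY(x,u)^{\mathsf T}Y(x,u)\,dt\succeq\mu\mathbb I_p.\tag{22}$$
Given $\alpha>0$, run the network of Theorem 1 with any $\hat\theta\in\Theta$ until $T_1$, and record $\hat Y=Y(\hat x,u)$. If $a$ exceeds a threshold determined by $\alpha$, $T_0$, $\mu$, the initial estimate, and the known bounds, then (16) holds with $\eta=\sqrt\mu/3$, and $(\hat Y,\eta)$ is informative. With $\hat\theta$ supplied by (20) after $T_1$,
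$$|\tilde x(t)|+|\tilde\theta(t)|\le ce^{-\alpha t}.$$

*Proof.* The initial error and $Y(x,u)\tilde\theta$ have known bounds. By (21), $\sup_I|\tilde x|\to0$ as $a\to\infty$, uniformly under these bounds. Choose $a\ge\alpha$ so large that (16) holds.

Let $(e,\vartheta)$ solve (17). If $e(t)\in S_k$ on $I$, then $\dot e\in S_k$ almost everywhere, so $A(t)e(t)\in S_k+\mathcal D$ almost everywhere. By (3) and continuity, $e(t)\in S_{k+1}$ on $I$. Induction from $S_1=\ker C$ gives $e\equiv0$.

It follows that $(\hat Y+E)\vartheta=0$, and hence $|Y(x,u)\vartheta|\le2\eta|\vartheta|$, almost everywhere. Since $4\eta^2<\mu$, (22) forces $\vartheta=0$. The pair is informative.

Theorem 2 now gives $|\tilde\theta(t)|\le ce^{-\alpha t}$, and so $|d(t)|\le c_2e^{-\alpha t}$ for some $c_2$. By (11), $e^{\alpha t}W(t)$ is nonincreasing whenever it exceeds $c_2/a$. It is therefore bounded, and $|\tilde x|\le nW$ completes the proof. ∎

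**Remark 3.** For $\theta$ in the interior of $\Theta$, condition (22) for some $T_0$ and $\mu$ is necessary for identification from $[0,T_1]$, even if the state is measured.

Prior knowledge of $\mu$ can be avoided. By the proof above, the computable inequality $\frac1T\int_I\hat Y^{\mathsf T}\hat Y\,dt\succ\eta^2\mathbb I_p$ implies informativity. It holds once (16) is valid with $\eta<\sqrt\mu/2$. One may therefore record $[0,T_1]$ and rerun (4) with larger $a$ until this inequality is met.

The law (20) stores the input on $I$. If excitation recurs, an ordinary finite history stack suffices. As in [1], a stack holds, for $M$ windows $[t_i-\Delta,t_i]$,
$$\mathcal Y_i=\int_{t_i-\Delta}^{t_i}Y(\hat x,u)\,dt,\qquad \mathcal X_i=\hat x(t_i)-\hat x(t_i-\Delta)-\int_{t_i-\Delta}^{t_i}f(\hat x,u)\,dt.$$

**Corollary 1.** Use the network of Theorem 1, and suppose $\|Y(x,u)\|\le\bar Y$ along the trajectory. At an unbounded sequence of times, reset $\hat\theta$ to the projection onto $\Theta$ of the least-squares solution of $\mathcal Y_i\theta=\mathcal X_i$, and hold it constant in between. Suppose each stack is recorded after the previous reset and satisfies $\sum_i\mathcal Y_i^{\mathsf T}\mathcal Y_i\succeq\underline c\,\mathbb I_p$ for a fixed $\underline c>0$. Put
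$$\chi=\Big(2+\Delta\max_{\mathcal A}\|A\|\Big)\sqrt{M/\underline c}.$$
If $a>n\bar Y\chi$, then $\tilde x\to0$ and $\tilde\theta\to0$.

*Proof.* Integrating (1) and using (2) gives
$$|\mathcal X_i-\mathcal Y_i\theta|\le\Big(2+\Delta\max_{\mathcal A}\|A\|\Big)\sup_{[t_i-\Delta,t_i]}|\tilde x|.$$
Hence $\limsup|\tilde\theta|\le\chi\limsup|\tilde x|$. By (11), $\limsup|\tilde x|\le(n\bar Y/a)\limsup|\tilde\theta|$. Both upper limits are finite because $\Theta$ is compact, so both are zero. ∎

Finally, the norm condition (10) also describes what networks can do at a fixed rate. The corresponding theory for observers that measure $A(t)$ is in [19].

**Proposition 1.** Let $\hat\theta=\theta$ and $\alpha\ge0$. The following are equivalent.

(i) For some network, the errors $e=(e_1,\dots,e_N)$ satisfy $|e(t)|\le ce^{-\beta t}|e(0)|$ with $\beta>\alpha$, uniformly over admissible plants, inputs, and initial values.

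(ii) Some norm satisfies $\ell^{\mathsf T}Az<-\alpha$ for all $A\in\mathcal A$ and all normal pairs with $Cz=0$.

*Proof.* Assume (ii). Adding a small multiple of the Euclidean norm makes the norm strictly convex. Subdifferentials add, so by compactness the inequality persists with some $\beta>\alpha$ in place of $\alpha$. Lemma 2 with $\gamma=0$ gives (i).

Assume (i), and apply it to $\dot x=Ux$ with input $U\in\mathcal A$. Then
$$W_0(e(0))=\sup_{t\ge0,\;U(\cdot)}e^{\beta t}|e(t)|$$
is a norm that decays at rate $\beta$. Put $V(z)=W_0(z,\dots,z)$. If $Cz=0$ and $U=A$, the solution from $(z,\dots,z)$ has $e_j(h)=z+hAz+O(h^2)$ for every $j$. For a normal pair with $Cz=0$, this gives
$$1+h\ell^{\mathsf T}Az\le V(z+hAz)\le1-\beta h+O(h^2).$$
Hence $\ell^{\mathsf T}Az\le-\beta$. ∎

## VI. Examples

### A. No fixed number of copies suffices

Let $m\ge3$ and $q=2^{m-1}$. Index the outputs by the sign vectors $\sigma\in\{\pm1\}^m$ with $\sigma_1=1$. Consider plants with state $(y,z)\in\mathbb R^q\times\mathbb R^m$ and
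$$\dot y=h(z,u),\qquad \dot z=Y_0(u)\theta,\qquad 1\le\sigma_i\frac{\partial h_\sigma}{\partial z_i}\le2m-1.\tag{23}$$
The sign pattern of $\partial h/\partial z$ is a standard L-matrix [26]. For each $z\ne0$, some row agrees in sign with $z$ or with $-z$ at all nonzero entries. Every matrix with this sign pattern is therefore injective.

Take $\mathcal D=\{0\}\times\mathbb R^m$, and let $\mathbb A$ prescribe only these signs, with zeros elsewhere. Then $S_2=\{0\}$, so the test holds.

**Proposition 2.** For every network with $N<2^{m-1}/m$, there is a plant (23) with $h=Hz$ for which the error system has a nonzero equilibrium when $\hat\theta=\theta$.

*Proof.* First, every $w\in\mathbb R^q$ equals $Hz$ for some $z$ and some $H$ within the bounds. Choose $\sigma$ maximizing $|w_\sigma|$, and put $z=(w_\sigma/m)\sigma$. Row $\sigma$, with entries of magnitude one, gives $w_\sigma$. Every other row agrees with $\sigma$ in at least one sign and disagrees in at least one. Its product with $\sigma$ can therefore take any value in $[-m,m]$, which supplies the other entries of $w$.

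Now consider errors $e_j=(v_j,z)$ with a common $z$. The terms
$$-L_jCe_j+\sum_kK_{jk}(e_k-e_j)$$
depend linearly on $(v_1,\dots,v_N)\in\mathbb R^{qN}$ and do not depend on $z$. Require them all to equal one vector of the form $(-w,0)$. This imposes $mN+q(N-1)<qN$ homogeneous equations, so there is a nonzero solution. Choosing $H$ and $z$ with $Hz=w$ gives the equilibrium. ∎

For $m=3$ there are seven states, four outputs, and derivatives of magnitude between 1 and 5. No single constant-gain Luenberger observer works for these bounds. Evaluating $h$ at $\hat x+l(y-C\hat x)$, as in [1], only shifts the $z$ component of the equilibrium.

Nor can any multiplier or injection term produce a common quadratic Lyapunov function $\tilde x^{\mathsf T}P\tilde x$. Injection terms vanish when $C\tilde x=0$, so one would have $\tilde x^{\mathsf T}PA\tilde x<0$ on $\ker C\setminus\{0\}$ for all $A\in\mathcal A$. By compactness, $L=\rho P^{-1}C^{\mathsf T}$ would then work for large $\rho$, contrary to Proposition 2.

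### B. Open intervals are needed in Theorem 1

Take $\mathcal D=\{0\}$, output $(y_1,y_2)$, and the box of system matrices of
$$\dot y_1=z_1+\delta_1z_2,\quad \dot y_2=\delta_2z_1+z_2,\quad \dot z_1=z_1-z_2,\quad \dot z_2=z_1+z_2,\qquad |\delta_i|\le1.$$
Zero output on an interval forces $|z_1|=|z_2|$ there. A nonzero $z$ rotates at unit angular speed, so $z=0$. This closed box therefore has the observability property in (b).

However, no network converges uniformly exponentially on it. Let $x^\pm=(0,0,\pm1,1)$. The box contains a matrix that maps $x^+$ to $x^++x^-$, and one that maps $x^-$ to $x^--x^+$. Proposition 1 with $\alpha=0$ would give both $V(x^-)>V(x^+)$ and $V(x^+)>V(x^-)$.

The open pattern $|\delta_i|<1$ has $S_2=\{0\}$, so every box inside it admits every rate.

## VII. Conclusion

For element-wise Jacobian bounds with open intervals, the recursion (3) decides whether the state can be estimated arbitrarily quickly and accurately while the parameters are unknown. When it can, a constant-gain network of Luenberger observers does so. Along bounded trajectories, replay of one exciting interval then gives exponential convergence of both estimates, under the same excitation condition as with full state measurement.

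The test concerns all plants with the given bounds, so an individual plant may be observable although its bounds fail it. The results assume exact models and measurements. The networks constructed here may be very large, and finding economical ones for specific plants remains open.
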